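\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newcommand{\mc}{\mathcal}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The exact price of perfect monitoring, and of almost perfect monitoring under full support}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A mediator observes an i.i.d.\ sequence of action profiles through noise and broadcasts to $K$ players, whose private signals are independent of its observation given the actions. Le Treust and Lasaulce gave sufficient conditions for it to re-establish $\eps$-perfect monitoring and left the characterization open. We prove converses for a weaker single-letter condition, that of the common description scheme of Nayak, Tuncel and G\"und\"uz. They hold for all codes over a public channel, and for commonly decoded codes over any broadcast channel. For every finite monitoring structure the condition is necessary up to $O(\eps\log(1/\eps))$ in rate, hence exactly when $\eps=0$. Our main result is that it is exactly necessary when the private signals have full support, $\eps$ is below an explicit threshold, and the mediator's own error is at most an explicit fraction of $\eps$. In particular, this solves the Heegard--Berger problem at a common small error level for any number of decoders with non-degraded, full-support side information.
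\end{abstract}

\section{Introduction}

Several folk theorems for repeated games with private monitoring require that each player identify the action profile with a small probability of error \cite{EV,HO}. Le Treust and Lasaulce \cite{LL} proposed to create such a monitoring by adding a non-strategic mediator, and asked how much signalling this takes. Their main theorem \cite[Th.~2]{LL} says that a graph coloring condition and an entropy condition together suffice for $\eps$-perfect monitoring. It has no converse, so the resulting price is that of one particular scheme. The sequel \cite{LL2} concerns virtually perfect monitoring under unilateral deviations. What is the least price over all schemes?

The difficulty is that a single signal must serve players who know different things. If the mediator sees the actions, this is an instance of the Heegard--Berger problem \cite{HB}, the extension of Wyner--Ziv coding \cite{WZ} to several decoders. For finite alphabets, solutions are known for lossless reconstruction \cite{Sg,Tu}, for degraded side information \cite{HB}, for products of degraded sources \cite{Wa}, in cases where a function of the source is recovered losslessly \cite{TOW,BZ}, and for two decoders with complementary side information at small Hamming distortions, where the cut-set bound is tight \cite{TGK}. Other solutions \emph{impose} that the terminals agree on the reconstruction \cite{St,VT}. General bounds are given in \cite{UW}. Over a broadcast channel, the common description scheme of \cite{NTG} gives a sufficient condition, which is not necessary in general.

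We show that this last condition becomes necessary for almost perfect monitoring, provided the channel is public or, as in \cite{LL}, the players decode a common message. The hypotheses are that the private signals have full support, that $\eps$ is small, and that the mediator's error is small compared with $\eps$. No ordering of the private signals is assumed, the number of players is arbitrary, and the players are not required to agree. The price is then the value of a finite convex program, and it can be strictly above the cut-set bound. Without the three hypotheses, we determine the price up to a Fano term that vanishes at $\eps=0$.

The closest result in spirit is that of Chen, Sun and Xu \cite{CSX} on a different network, with two encoders and one decoder. They prove that the Berger--Tung region of a full-support source is exact below some distortion threshold. Like them, we show that an outer bound of a known type becomes tight when the distortion multipliers are large. Their argument refines and averages auxiliary variables. Ours rests on an exponential moment inequality and gives an explicit threshold.

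Sec.~\ref{sec:model} describes the model. Sec.~\ref{sec:apm} states the main theorem and computes the price. Sec.~\ref{sec:pm} treats perfect monitoring and Sec.~\ref{sec:pd} the prisoner's dilemma. The proofs are in the appendices.

\section{System Model}\label{sec:model}

We use the model of \cite{LL}. All alphabets are finite, logarithms are natural, and $h$ is the binary entropy function. The set of players is $\mc K=\{1,\dots,K\}$. At each stage the source draws an action profile $A\in\mc A$, the mediator observes $Q\in\mc Q$, and player $i$ observes $S_i\in\mc S_i$. The stages are i.i.d.\ with law
\[
p(a)\,m(q|a)\prod_{i\in\mc K}g_i(s_i|a).
\]
Only the laws of the triples $(A,Q,S_i)$ matter, so correlation between the private signals would change nothing. We delete symbols of probability zero, assume $|\mc A|\ge2$, and set $p_0=\min_a p(a)$.

The mediator uses a memoryless channel $f:\mc X\to\Delta(\prod_i\mc Y_i)$ once per stage. Its common-message capacity is $\mc C_0=\max_{P_X}\min_i I(X;Y_i)$ \cite{KM}, and we assume $\mc C_0>0$ throughout. The channel is \emph{public} if $Y_1=\dots=Y_K$.

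\section{Reconstruction of the $\eps$-Perfect Monitoring}\label{sec:apm}

\subsection{Codes}

The next two definitions are our formal reading of \cite[Defs.~2 and~3]{LL}.

\begin{definition}
In a code of length $n$, the mediator draws $X^n$ from $Q^n$, possibly at random, and player $i$ computes $\hat A_i^n$ from $(Y_i^n,S_i^n)$. It is an $(\eps,\delta)$-code if
\begin{equation}\label{eq:code}
\PP(\hat A_{i,t}\ne a\mid A_t=a)\le\eps+\delta\qquad\text{for all }i,\ a,\ t.
\end{equation}
It is \emph{common} if, in addition, the mediator draws a finite-valued ``essential information'' $R$ along with $X^n$, each player computes from $(Y_i^n,S_i^n)$ an estimate $\hat R_i$ with $\PP(\hat R_i\neq R)\le\delta$, and $\hat A_i^n=\psi_i(\hat R_i,S_i^n)$ for some map $\psi_i$.
\end{definition}

\begin{definition}
The mediator can reconstruct the $\eps$-perfect monitoring (with common codes) if a (common) $(\eps,\delta)$-code exists for every $\delta>0$.
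\end{definition}

The codes built in \cite{LL} are common, with $R$ a letter-by-letter coloring of $Q^n$. Here $R$ may depend on the whole block, and the players may extract different estimates from it. Our converses use only the average of \eqref{eq:code} over $t$.

\subsection{Admissible Descriptions}

\begin{definition}
A \emph{description} is a finite random variable $W$ such that $W-Q-(A,S_1,\dots,S_K)$ is a Markov chain. It is \emph{$\eps$-admissible} if there are maps $\hat a_i$ with
\[
\PP(\hat a_i(W,S_i)\ne a\mid A=a)\le\eps\qquad\text{for all } i,\ a.
\]
It is an \emph{$\eps$-announcement} if it takes values in $\mc A$ and this holds with $\hat a_i(w,s)=w$.
\end{definition}

Replacing $W$ by the list of rules $(\hat a_i(W,\cdot))_i$ does not increase any $I(Q;W|S_i)$, so a fixed finite alphabet suffices. Since $S_i$ is independent of $(Q,W)$ given $A$, every description satisfies
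\begin{equation}\label{eq:split}
I(Q;W|S_i)=I(A,Q;W|S_i)=I(A;W|S_i)+I(Q;W|A).
\end{equation}

\subsection{The Full Support Condition}

\begin{definition}
The private monitoring has \emph{full support} if $g_i(s|a)>0$ for all $i,s,a$. In that case put
\[
\gamma=\min_{i,s,a,b}\frac{g_i(s|a)}{g_i(s|b)},\qquad \beta=\frac{\gamma p_0}{2}.
\]
The \emph{error of the mediator} is its Bayes error $\eta=1-\sum_q\max_a p(a)m(q|a)$.
\end{definition}

\subsection{Main Result}

We use two conditions.

\noindent Condition (I): there are an input law $P_X$ and an $\eps$-admissible description $W$ such that
\begin{equation}\label{eq:I}
I(Q;W|S_i)\le I(X;Y_i)\qquad\text{for all }i\in\mc K.
\end{equation}
Condition (II): the private monitoring has full support, and
\[
0<\eps\le\beta^{10},\qquad \eta\le\min\{p_0\eps/8,\ \beta^8\eps^{1-\gamma^2}\}.
\]
The last inequality holds whenever $\eta\le\beta^8\eps$, and in particular when the mediator sees the actions.

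\begin{theorem}[$\eps$-PM]\label{th:main}
Fix $p$, a monitoring structure $(m,(g_i)_i,f)$ and $0\le\eps\le1-1/|\mc A|$.
\begin{itemize}
\item[(a)] If (I) holds, the mediator can reconstruct the $\eps$-perfect monitoring with common codes.
\item[(b)] If it can do so with common codes, then (I) holds after adding $\theta(\eps)=h(\eps)+\eps\log(|\mc A|-1)$ to the right side of \eqref{eq:I}.
\item[(c)] Under (II), it can do so with common codes if and only if (I) holds. In that case $W$ can be chosen to be an $\eps$-announcement.
\item[(d)] If $f$ is public, (b) and (c) hold for arbitrary codes.
\end{itemize}
\end{theorem}

\begin{IEEEproof}
See Appendices~\ref{app:a}, \ref{app:b} and~\ref{app:c}.
\end{IEEEproof}

Part (a) is the scheme of \cite[Cor.~1]{NTG}, adapted to the criterion \eqref{eq:code}. It contains \cite[Th.~2]{LL}. Indeed, under the two conditions of that theorem, the recoloring $W$ of $Q$ used there is $\eps$-admissible and $I(Q;W|S_i)=H(W|S_i)\le\mc C_0$. Our contribution is the converse statements (b)--(d).

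The reason for (c) is the following. If the players always made the same estimate, that estimate would act as an announcement. A stage at which they disagree may save a bounded amount of information. But at such a stage one of them is wrong, and an error is worth about $\log(1/\eps)$ nats. For small $\eps$, disagreement therefore never pays.

Some bound of the form $\eta=O(\eps)$ is unavoidable. Under full support, $\PP(A=a|q,s)\ge\gamma\PP(A=a|q)$, so even a player who knew $Q^n$ would err with probability at least $\gamma\eta$. Reconstruction is thus impossible if $\eta>\eps/\gamma$. For $\eps\le\beta^{10}$, the values of $\eta$ covered neither by this remark nor by (II) lie between $\beta^8\eps$ and $\eps/\gamma$.

\begin{definition}
The optimal price $\Pi(\eps)$ is the infimum of $\mc C_0/H(A)$ over all public channels through which the mediator can reconstruct the $\eps$-perfect monitoring, with arbitrary codes. The optimal essential rate is
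\[
H^*(\eps)=\min_{W\ \eps\text{-admissible}}\ \max_{i\in\mc K}I(Q;W|S_i).
\]
Both are $+\infty$ when the corresponding set is empty.
\end{definition}

\begin{corollary}\label{cor:price}
For $0\le\eps\le1-1/|\mc A|$,
\[
H^*(\eps)-\theta(\eps)\le H(A)\,\Pi(\eps)\le H^*(\eps).
\]
Under (II), $\Pi(\eps)=H^*(\eps)/H(A)$, and $H^*(\eps)$ is the value of the convex program obtained by restricting $W$ to $\eps$-announcements.

Suppose that $Q=A$ and that the private monitoring has full support. Let $\mc K^*$ be the set of players maximizing $H(A|S_i)$, and let $D_i(a,w)=D(g_i(\cdot|a)\|g_i(\cdot|w))$. As $\eps\to0$,
\begin{align*}
H(A)\,\Pi(\eps)&=\max_iH(A|S_i)-\eps\log\frac e\eps-\chi\eps+O(\eps^2),\\
\chi&=\min_{\lambda\in\Delta(\mc K^*)}\sum_ap(a)\log\sum_{w\ne a}\frac{p(w)}{p(a)}\,e^{-\sum_i\lambda_iD_i(a,w)}.
\end{align*}
\end{corollary}

\begin{IEEEproof}
See Appendix~\ref{app:cor}.
\end{IEEEproof}

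When $Q=A$, the quantity $H(A)\Pi(\eps)$ is the Heegard--Berger rate for the requirement that every decoder miss each source symbol with conditional probability at most $\eps$.

\section{Reconstruction of the Perfect Monitoring}\label{sec:pm}

\subsection{The Excess Rate}

In this section the supports are arbitrary. Let $\mc G$ be the graph on $\mc A$ in which $a\ne b$ are adjacent if $g_i(s|a)g_i(s|b)>0$ for some $i$ and $s$. Let $N(q)=\{a:m(q|a)>0\}$. The painting condition of \cite{LL}, in the form used in their proof, says that every $N(q)$ is an independent set of $\mc G$.

\begin{definition}
Under the painting condition, the \emph{excess rate} is $\Xi=\min I(Q;W|A)$, over the descriptions $W$ whose values are independent sets of $\mc G$ with $N(Q)\subseteq W$ almost surely.
\end{definition}

\subsection{Main Result}

\begin{theorem}[PM]\label{th:pm}
The mediator can reconstruct the $0$-perfect monitoring with common codes if and only if the painting condition holds and, for some $P_X$,
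\[
H(A|S_i)+\Xi\le I(X;Y_i)\qquad\text{for all }i\in\mc K.
\]
If $f$ is public, the same holds for arbitrary codes. Thus, under the painting condition, $\Pi(0)=(\max_iH(A|S_i)+\Xi)/H(A)$. If the inequalities are strict, deterministic codes achieve a vanishing block error probability.
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:pm}.
\end{IEEEproof}

For $Q=A$ this is Tuncel's theorem \cite{Tu}, and for one player the rate is that of Orlitsky and Roche \cite{OR}. Coding with independent sets of a union graph is known to be achievable, but not always optimal, for general demands \cite{Ma}. It is optimal here because all players want the same variable $A$, which separates $Q$ from their signals.

Theorem~\ref{th:pm} also corrects \cite[Th.~3]{LL}, according to which the conditional entropy of a minimal coloring of $Q$ must not exceed $\mc C_0$. Let $A$ be uniform on $\{1,2,3\}$ and let every player observe whether $A=2$. Let $Q=l$ if $A=1$, $Q=r$ if $A=3$, and let $Q$ be uniform on $\{l,c,r\}$ if $A=2$. A coloring must separate $l$ from $r$, so its conditional entropy is at least $\frac23\log2+\frac13h(\frac13)$, which exceeds $0.97$ bit. Now map $l$ to $\{1,2\}$, $r$ to $\{2,3\}$, and $c$ to either set with probability $1/2$. This gives $H(A|S_i)+\Xi\le\frac23+\frac29=\frac89$ bit. A public channel of capacity $0.9$ bit therefore suffices.

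\section{Prisoner's Dilemma}\label{sec:pd}

We take the private monitoring of the power control example in \cite{LL}. The profile is $A=(A_1,A_2)\in\{0,1\}^2$, and $S_i$ is $A_i$ flipped with probability $1/10$. We let $p$ be uniform and $Q=A$. The coloring condition of \cite{LL} requires $\eps\ge1/10$ here. Neither signal is a degraded version of the other. The source is a product, as in \cite{Wa}, but the error criterion does not split over the two coordinates.

The threshold $\beta^{10}$ is conservative. Checking directly the inequality behind Theorem~\ref{th:main}(c) gives a much larger range.

\begin{proposition}\label{prop:pd}
In this example, for $0<\eps\le0.003$,
\[
\Pi(\eps)=\frac1{\log4}\ \min_{0\le v\le\eps/2}\Big[\log2+h\big(0.1+0.8(\eps-v)\big)-H(1-\eps,v,v,\eps-2v)\Big].
\]
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:pd}.
\end{IEEEproof}

In Corollary~\ref{cor:price} we have $\chi=\log(2\cdot9^{-0.4}+9^{-0.8})\simeq0.003$ for the two players together, and $\chi=\log(1+2\cdot9^{-0.8})\simeq0.296$ for either player alone. For small $\eps$, the optimal rate thus exceeds both Wyner--Ziv rates by about $0.29\,\eps$, and no cut-set argument can give it.

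This also shows that part (d) cannot be extended to all channels. Give each player a separate link, with capacity strictly between the one-player rate and $H^*(\eps)$. Condition (I) fails, yet two separate codes reconstruct the monitoring.

\section{Concluding remarks}

Over a public channel, the price of perfect monitoring is determined for every monitoring structure, and the price of $\eps$-perfect monitoring is determined under (II). In the second case it is optimal for the mediator to convey a single estimate of the profile, which all players adopt. For $\eps>0$ outside (II), we obtain the optimal rate in general only to within $\theta(\eps)$. We have not treated precisions that differ between players, general codes over non-public channels, or sources that the players can manipulate.

\appendices

\section{Proof of Theorem~\ref{th:main}(a)}\label{app:a}

We follow \cite{Tu,NTG}, with the typical sets of \cite[Ch.~2]{EK}. Fix $\xi\in(0,1)$. Erase $W$ independently with probability $\xi$. The new description is $(\eps+\xi)$-admissible, and each $I(Q;W|S_i)$ is multiplied by $1-\xi$. Mix $P_X$, with weight $\xi$, with a law achieving $\mc C_0$. By concavity the new value of $I(X;Y_i)$ is at least $1-\xi$ times the old one, plus $\xi\mc C_0$. So \eqref{eq:I} is now strict. As $I(Q;W|S_i)=I(Q;W)-I(W;S_i)$, there are $\kappa\in(0,1)$ and $r$ with
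\[
I(Q;W)<r<I(W;S_i)+\kappa I(X;Y_i)\qquad\text{for all }i.
\]

Let $k=\lfloor\kappa n\rfloor$. For $j\le e^{nr}$, draw independent i.i.d.\ words $W^n(j)$ and $X^k(j)$. The mediator picks the first $J$ such that $(Q^n,W^n(J))$ is typical, or $J=1$ if there is none, and sends $X^k(J)$. By the covering and conditional typicality lemmas \cite{EK}, both $(A^n,Q^n,S_i^n,W^n(J))$ and $(X^k(J),Y_i^k)$ are typical with probability tending to one.

Player $i$ looks for the unique $j$ such that $(W^n(j),S_i^n)$ and $(X^k(j),Y_i^k)$ are both typical. The expected number of indices passing the first test is at most $e^{n(r-I(W;S_i)+\iota)}$, where $\iota$ vanishes with the typicality parameter. Given the source sequences and the words $W^n(\cdot)$, each $j\ne J$ passes the second test with probability at most $e^{-k(I(X;Y_i)-\iota)}$. Hence, for some codebooks, all players decode $J$ and the typicality above holds, with probability tending to one. They apply $\hat a_i$ letter by letter. For large $n$, the average over $t$ of the left side of \eqref{eq:code} is at most $\eps+2\xi$.

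To get the bound at every stage, the mediator first applies a uniform cyclic shift $\tau$ to the block. It sends $\tau$ in the remaining $n-k$ channel uses, with vanishing error because $\mc C_0>0$. With $R=(J,\tau)$ and $n$ large, this is a common $(\eps,3\xi)$-code. \hfill$\blacksquare$

\section{Single-letter bounds and proof of Theorem~\ref{th:main}(b)}\label{app:b}

We add a fictitious player $0$. Its signal $S_0\in\mc S_1$ is drawn from $Q$ with law $\PP(S_1=\cdot\,|Q)$, independently of everything else given $Q$. The following lemma covers common codes and public channels together, so (d) needs no separate proof.

\begin{lemma}\label{lem:sl}
Suppose that the mediator can reconstruct the $\eps$-perfect monitoring, either with common codes or over a public channel. Then there are $P_X$ and random maps $U_i:\mc S_i\to\mc A$, $0\le i\le K$, where $\mc S_0=\mc S_1$, with the following properties. Put $Z_i=U_i(S_i)$, $U=(U_1,\dots,U_K)$ and $r_i=I(X;Y_i)$.
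\begin{itemize}
\item[(i)] $(U_0,U)-Q-(A,S_0,\dots,S_K)$ is a Markov chain, and $(Q,U_0)$ has the law of $(Q,U_1)$.
\item[(ii)] $\PP(Z_i\ne a|A=a)\le\eps$ for all $i\in\mc K$ and all $a$.
\item[(iii)] For all $i\in\mc K$,
\begin{align}
r_i&\ge H(A|S_i)-H(A|Z_i)+I(Q;U|A),\label{eq:sl1}\\
r_i&\ge H(Q|S_i)-H(Q|S_i,S_0,Z_i,Z_0)-H(S_0|S_i,Z_i)+H(S_0|Q).\label{eq:sl2}
\end{align}
\end{itemize}
\end{lemma}

Bound \eqref{eq:sl1} conditions on the hidden source, as in \cite{WA}. Bound \eqref{eq:sl2} enhances the side information of player $i$, a standard device for this problem \cite{HB,UW}.

\begin{IEEEproof}
Take an $(\eps,\delta)$-code with $\delta\le1/2$. If $f$ is public, it is common with $R=Y_1^n$. Let $P_X$ be the average law of its inputs. Since the channel is memoryless and mutual information is concave in the input law,
\[
I(Q^n;Y_i^n|S_i^n)\le I(X^n;Y_i^n)\le nr_i.
\]
Conditioning on the indicator of $\hat R_i\ne R$ gives $I(Q^n;R|Y_i^n,S_i^n)\le h(\delta)+\delta n\log|\mc Q|$. Hence
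\begin{equation}\label{eq:rate}
\tfrac1nI(Q^n;R|S_i^n)\le r_i+h(\delta)+\delta\log|\mc Q|.
\end{equation}

Put $\psi_0=\psi_1$. Let $U_{i,t}(s)$ be the $t$-th letter of $\psi_i(R,S_i^n)$ when $s$ is substituted for $S_{i,t}$. The maps $U_{i,t}$ depend only on $R$ and on the signals of the other stages. Given $Q_t$, these are independent of $(A_t,S_{0,t},\dots,S_{K,t})$. Also, $(Q^n,R,S_0^n)$ has the law of $(Q^n,R,S_1^n)$. Evaluate all variables at an independent uniform stage. Then (i) holds, and (ii) holds with $\eps+\delta+\delta/p_0$ in place of $\eps$.

The private signals are independent of $(Q^n,R)$ given $A^n$. As in \eqref{eq:split}, and then by subadditivity and because conditioning reduces entropy,
\begin{align*}
I(Q^n;R|S_i^n)&=I(A^n;R|S_i^n)+I(Q^n;R,S_1^n,\dots,S_K^n|A^n)\\
&\ge n\big[H(A|S_i)-H(A|Z_i)\big]+n\big[H(Q|A)-H(Q|A,U)\big].
\end{align*}
By the chain rule we also have
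\begin{align*}
I(Q^n;R|S_i^n)&=I(Q^n;R,S_0^n|S_i^n)-I(Q^n;S_0^n|R,S_i^n)\\
&=nH(Q|S_i)-H(Q^n|R,S_i^n,S_0^n)-H(S_0^n|R,S_i^n)+nH(S_0|Q).
\end{align*}
The two subtracted entropies are at most $nH(Q|S_i,S_0,Z_i,Z_0)$ and $nH(S_0|S_i,Z_i)$. Together with \eqref{eq:rate}, this gives (iii) up to an error that vanishes with $\delta$. The law $P_X$ and the kernel from $Q$ to $(U_0,U)$ range over a fixed compact set. Any limit point as $\delta\to0$ satisfies (i)--(iii).
\end{IEEEproof}

To prove (b), take $W=U$. It is $\eps$-admissible by (i) and (ii). By \eqref{eq:split}, \eqref{eq:sl1} and Fano's inequality,
\[
I(Q;U|S_i)\le H(A|S_i)+I(Q;U|A)\le r_i+H(A|Z_i)\le r_i+\theta(\eps).\qquad\blacksquare
\]

\section{Proof of Theorem~\ref{th:main}(c)}\label{app:c}

Sufficiency is part (a). For necessity, take the variables of Lemma~\ref{lem:sl}. The $\eps$-announcements form a compact convex set of kernels $V(w|q)$, and each $I(Q;W|S_i)$ is convex and continuous in $V$. So the vectors that dominate $(I(Q;W|S_i))_i$ for some $\eps$-announcement form a closed convex set. By separation, it suffices to prove that, for every $\lambda\in\Delta(\mc K)$,
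\begin{equation}\label{eq:goal}
\sum_i\lambda_ir_i\ \ge\ \Phi(\lambda):=\min_{\eps\text{-announcements}}\sum_i\lambda_iI(Q;W|S_i).
\end{equation}

Fix $\lambda$. Steps 1 and 2 use only full support, $0<\eps\le1/2$ and $\eta<p_0\eps$. Let $b(q)$ maximize $\PP(A=\cdot\,|q)$ and put $u(q)=\PP(A\ne b(q)|q)$, so that $\EE u(Q)=\eta$. Any two averages of $g_i(s|\cdot)$ have a ratio in $[\gamma,1/\gamma]$. For a signal $s$ of any player, it follows that
\begin{equation}\label{eq:ratios}
\frac{\PP(a|s)}{p(a)},\quad\frac{\PP(q|s)}{\PP(q)},\quad\frac{\PP(s|q)}{\PP(s|q')},\quad\frac{\PP(a|q,s)}{\PP(a|q)}\quad\text{lie in }[\gamma,1/\gamma],
\end{equation}
the last one whenever $\PP(a|q)>0$.

\subsection*{Step 1: the optimal announcement}

The announcement $b(Q)$ has conditional errors at most $\eta/p_0<\eps$, so Slater's condition holds. Hence there are an optimal kernel $V^*$ and multipliers $\mu(a)\ge0$ such that $V^*$ minimizes
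\[
\sum_i\lambda_iI(Q;W|S_i)+\EE[\mu(A)\one\{W\ne A\}]
\]
over all kernels from $\mc Q$ to $\mc A$. The minimum is $\Phi(\lambda)+\eps\,\EE\mu(A)$, and the constraint of $a$ is tight if $\mu(a)>0$. Write $\PP^*$ for the law under $V^*$, and set
\[
\rho_i(w|s)=\PP^*(W=w|S_i=s)\ge(1-\eps)\PP(A=w|S_i=s)\ge\beta .
\]
Define
\begin{align*}
\ell(q,w)&=\sum_i\lambda_i\EE[\log\rho_i(w|S_i)\mid Q=q]\ \in[\log\beta,0],\\
d(q,w)&=\EE[\mu(A)\one\{A\ne w\}\mid Q=q],\\
d_i(q,s,w)&=\EE[\mu(A)\one\{A\ne w\}\mid Q=q,S_i=s].
\end{align*}
We argue as in \cite{Bl}. For every $V$ we have $I(Q;W|S_i)\le\EE\log\frac{V(W|Q)}{\rho_i(W|S_i)}$, with equality at $V^*$. So $V^*$ also minimizes $\EE[\log V(W|Q)-\ell(Q,W)+d(Q,W)]$, with the same minimum. The unique minimizer of this expression is the Gibbs kernel. Thus, for a normalizing function $c$,
\begin{equation}\label{eq:gibbs}
\log V^*(w|q)=c(q)+\ell(q,w)-d(q,w),\qquad \EE c(Q)=\Phi(\lambda)+\eps\,\EE\mu(A).
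\end{equation}

\subsection*{Step 2: a certificate of optimality}

Below, $s$ and $w$ stand for the signal and the estimate of a player $i\in\mc K$, and $s'$ and $z$ for those of player $0$. Let $\sigma_i(s'|s,w)=\PP^*(S_0=s'|S_i=s,W=w)$. Define the following functions of $(q,s,s',w,z)$:
\begin{align*}
\Lambda_i&=\tfrac12\big[d(q,w)+d(q,z)+d_i(q,s,w)-d_i(q,s,z)+d_1(q,s',z)-d_1(q,s',w)\big],\\
L_i&=c(q)+\ell(q,z)-\log\rho_i(z|s)-\Lambda_i,\\
B_i&=\frac{\PP(q|S_i=s)\,\PP(S_0=s'|q)}{\sigma_i(s'|s,w)}\,e^{L_i}.
\end{align*}

\begin{lemma}\label{lem:cert}
If $\sum_qB_i\le1$ for all $i,s,s'$ and all $w\ne z$, then \eqref{eq:goal} holds.
\end{lemma}

\begin{IEEEproof}
If $w=z$, then $\Lambda_i=d(q,w)$, and $e^{L_i}=V^*(w|q)/\rho_i(w|s)$ by \eqref{eq:gibbs}. So $B_i=\PP^*(q|S_i=s,S_0=s',W=w)$, which sums to one. Hence $\sum_qB_i\le1$ in all cases.

Evaluate the three functions at $(Q,S_i,S_0,Z_i,Z_0)$. Gibbs' inequality gives
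\[
H(Q|S_i,S_0,Z_i,Z_0)\le-\EE\log B_i,\qquad H(S_0|S_i,Z_i)\le-\EE\log\sigma_i(S_0|S_i,Z_i).
\]
Substituting in \eqref{eq:sl2}, we obtain $r_i\ge\EE L_i$.

By Lemma~\ref{lem:sl}(i), given $Q$, the estimate $Z_0$ is independent of $S_i$, and $Z_i$ is independent of $S_0$. Therefore
\[
\EE d_i(Q,S_i,Z_0)=\EE d(Q,Z_0),\qquad \EE d_1(Q,S_0,Z_i)=\EE d(Q,Z_i).
\]
Moreover, $(Q,S_0,Z_0)$ has the law of $(Q,S_1,Z_1)$, and $Z_i$ is independent of $A$ given $(Q,S_i)$. With Lemma~\ref{lem:sl}(ii), this yields
\[
\EE\Lambda_i=\tfrac12\EE[\mu(A)\one\{A\ne Z_i\}]+\tfrac12\EE[\mu(A)\one\{A\ne Z_1\}]\le\eps\,\EE\mu(A).
\]
The conditional independence of $Z_0$ and $S_i$ also gives $\sum_i\lambda_i\EE\log\rho_i(Z_0|S_i)=\EE\ell(Q,Z_0)$. Hence
\[
\sum_i\lambda_ir_i\ge\EE c(Q)-\eps\,\EE\mu(A)=\Phi(\lambda).
\]
\end{IEEEproof}

\subsection*{Step 3: the size of the multipliers}

From now on assume (II). Note that $\gamma\ge4\beta$, $p_0\ge2\beta$ and $|\mc A|\le1/(2\beta)$. Let $\mu^-$ and $\mu^+$ be the smallest and the largest multiplier.

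\begin{lemma}\label{lem:mu}
We have $\ \dfrac{\beta}{2\eps}\le e^{\mu^-}\le e^{\mu^+}\le\dfrac1{2\beta^3\eps}\ $ and $\ \mu^+\le2\mu^-$.
\end{lemma}

\begin{IEEEproof}
Put $\nu_q(w)=\mu(w)\PP(A=w|q)$, so that $d(q,a)-d(q,w)=\nu_q(w)-\nu_q(a)$. By \eqref{eq:gibbs},
\begin{equation}\label{eq:odds}
\beta\,e^{\nu_q(w)-\nu_q(a)}\le\frac{V^*(w|q)}{V^*(a|q)}\le\beta^{-1}e^{\nu_q(w)-\nu_q(a)}.
\end{equation}
In particular $V^*(w|q)\ge\beta e^{-\mu(a)}V^*(a|q)$. Take $w\ne a$ and average with the weights $m(q|a)$. This gives $\eps\ge\beta e^{-\mu(a)}(1-\eps)$, and the lower bound follows. All multipliers are therefore positive, and all constraints are tight.

Now let $\mu(a)=\mu^+$ and $M=1/(2\beta^2)$. If $b(q)=a$, then $\nu_q(a)=\mu^+(1-u(q))$, and $\nu_q(w)\le\mu^+u(q)$ for $w\neq a$. So \eqref{eq:odds} gives
\[
1-V^*(a|q)\le\min\{1,\,Me^{-\mu^+(1-2u(q))}\}\le Me^{-\mu^+}+4u(q).
\]
The last step is trivial for $u(q)\ge1/4$. On $[0,1/4]$ it follows from convexity in $u(q)$ and from $Me^{-\mu^+/2}\le1$, which holds because $e^{\mu^+}\ge\beta^{-9}/2\ge M^2$. Consequently
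\begin{align*}
p_0\eps\le\PP^*(A=a,W\ne a)&\le\PP(A=a,\,b(Q)\ne a)+\PP^*(b(Q)=a,\,W\ne a)\\
&\le\PP(A=a,\,b(Q)\ne a)+Me^{-\mu^+}+4\,\PP(A\ne a,\,b(Q)=a)\\
&\le Me^{-\mu^+}+4\eta .
\end{align*}
Since $4\eta\le p_0\eps/2$, we get $Me^{-\mu^+}\ge p_0\eps/2\ge\beta\eps$, which is the upper bound. Finally, $1/(2\beta^3\eps)\le(\beta/(2\eps))^2$ because $\eps\le\beta^5/2$.
\end{IEEEproof}

\subsection*{Step 4: the certificate holds}

Fix $i,s,s'$ and $w\ne z$. Since $V^*\le1$, \eqref{eq:gibbs} gives $c(q)\le\min_ad(q,a)-\log\beta$. The number $\sigma_i(s'|s,w)$ is an average of the numbers $\PP(S_0=s'|q')$. Using \eqref{eq:ratios}, $\ell\le0$ and $\rho_i\ge\beta$, we obtain
\begin{equation}\label{eq:sumB}
\sum_qB_i\le\frac{\EE e^{F(Q)}}{\gamma^2\beta^2}\le\frac{\EE e^{F(Q)}}{16\beta^4},\qquad F(q):=\min_ad(q,a)-\Lambda_i .
\end{equation}
Let $\pi=\PP(A=\cdot\,|q,S_i=s)$ and $\pi'=\PP(A=\cdot\,|q,S_1=s')$. Expanding the definitions gives $F=F_1+F_2$, where
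\begin{align*}
F_1&=\tfrac12\big(\nu_q(w)+\nu_q(z)\big)-\max_a\nu_q(a),\\
F_2&=\tfrac12\mu(w)\big(\pi(w)-\pi'(w)\big)+\tfrac12\mu(z)\big(\pi'(z)-\pi(z)\big).
\end{align*}
We bound $F$ in two ways. First, $F_1\le0$, and \eqref{eq:ratios} gives $\pi'\ge\gamma^2\pi$ and $\pi\ge\gamma^2\pi'$. So for every $q$,
\begin{equation}\label{eq:F1}
F(q)\le(1-\gamma^2)\mu^+ .
\end{equation}

Second, write $u=u(q)$. Since $w\ne z$, one of them differs from $b(q)$, and $\nu_q$ is at most $\mu^+u$ at that point. Also $\max_a\nu_q(a)\ge\mu^-(1-u)$. Hence
\[
F_1\le\tfrac12\mu^+u-\tfrac12\mu^-(1-u)\le-\tfrac12\mu^-+\mu^+u.
\]
By \eqref{eq:ratios}, both $\pi$ and $\pi'$ put mass at most $u/\gamma$ outside $b(q)$. They thus differ by at most $u/\gamma$ at each point, and $F_2\le\mu^+u/\gamma$. As $\mu^+\le2\mu^-$, we get $F(q)\le-\mu^-(\frac12-4u/\gamma)$. Therefore
\begin{equation}\label{eq:F2}
F(q)\le-\tfrac49\mu^-\qquad\text{whenever }u(q)\le\gamma/72 .
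\end{equation}

By Markov's inequality, $\PP(u(Q)>\gamma/72)\le72\eta/\gamma\le18\eta/\beta$. Combining \eqref{eq:F1}, \eqref{eq:F2}, Lemma~\ref{lem:mu} and (II),
\[
\EE e^{F(Q)}\le\Big(\frac{2\eps}\beta\Big)^{4/9}+\frac{18\eta}\beta\cdot\frac{\eps^{\gamma^2-1}}{2\beta^3}\le2\beta^4+9\beta^4 .
\]
By \eqref{eq:sumB}, $\sum_qB_i\le11/16$. Lemma~\ref{lem:cert} now gives \eqref{eq:goal}, which completes the proof of Theorem~\ref{th:main}. \hfill$\blacksquare$

\section{Proof of Corollary~\ref{cor:price}}\label{app:cor}

For a public channel, (I) reads $H^*(\eps)\le\mc C_0$. The first two assertions then follow from Theorem~\ref{th:main}.

Let $Q=A$, so that (II) holds for small $\eps$. An $\eps$-announcement has the form $V(w|a)=\eps k(w|a)$ for $w\ne a$, where $k\ge0$ and $\sum_{w\ne a}k(w|a)\le1$. Fix $(w,s)$. The event $\{W=w,S_i=s,A=a\}$ has probability $p(w)g_i(s|w)(1-O(\eps))$ if $a=w$, and $x_a=\eps p(a)k(w|a)g_i(s|a)$ otherwise. The contribution of $(w,s)$ to $H(A|W,S_i)$ is therefore $\sum_{a\ne w}x_a\log(e\,p(w)g_i(s|w)/x_a)+O(\eps^2)$. Summing, we get, uniformly in $k$,
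\[
H(A|W,S_i)=\eps\sum_a\sum_{w\ne a}p(a)k(w|a)\Big[\log\frac e\eps+\log\frac{p(w)}{p(a)k(w|a)}-D_i(a,w)\Big]+O(\eps^2).
\]
We must minimize $\max_i[H(A|S_i)-H(A|W,S_i)]$. For small $\eps$ only the players of $\mc K^*$ can attain the maximum. The main term above is then increasing in each $k(w|a)\in[0,1]$, so each $k(\cdot|a)$ may be taken to be a probability. The main term is also concave in $k$. By the minimax theorem, $\max_k\min_{i\in\mc K^*}$ can be replaced by $\min_{\lambda\in\Delta(\mc K^*)}\max_k$ of the $\lambda$-average. The identity $\max_k\sum_wk_w\log(y_w/k_w)=\log\sum_wy_w$ gives $\chi$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{th:pm}}\label{app:pm}

Since $\theta(0)=0$, Theorem~\ref{th:main} shows that (I) is necessary and sufficient. For a description $W$, let $N'(w)=\{a:\PP(a,w)>0\}$. As $\PP(a,w,s)=\PP(a,w)g_i(s|a)$, the description is $0$-admissible exactly when every $N'(w)$ is independent in $\mc G$. In that case \eqref{eq:split} gives
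\[
I(Q;W|S_i)=H(A|S_i)+I(Q;W|A).
\]
The set $N'(W)$ contains $N(Q)$ and is a function of $W$. So the painting condition holds and $I(Q;W|A)\ge\Xi$. Conversely, a description attaining $\Xi$ is an independent set containing $A$, hence is $0$-admissible.

If the inequalities are strict, use the code of Appendix~\ref{app:a} without the erasures and the shift. A typical sequence contains no letter of probability zero. So $\hat A_i^n=A^n$ whenever $J$ is decoded and $(A^n,S_i^n,W^n(J))$ is typical. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:pd}}\label{app:pd}

Apply Steps 1 and 2 of Appendix~\ref{app:c} with $\lambda=(\frac12,\frac12)$. The convex program is invariant under the translations of $\{0,1\}^2$ and under the exchange of the players. By averaging, we may choose $V^*$ and $\mu$ invariant. Then $\mu$ is constant and $W=A\oplus N$, where $N=(N_1,N_2)$ is exchangeable and independent of $A$. For any such $N$ and both players,
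\begin{equation}\label{eq:pd}
I(A;W|S_i)=\log2+h(x)-H(N),\qquad x=0.1+0.8\,\PP(N_1=1).
\end{equation}
We have $\rho_i(w|s)=(1-x)/2$ if $w_i=s$, and $x/2$ otherwise. Put $\omega=(1-x)/x$, $\zeta=\omega^{-0.4}$ and $t=e^{-\mu}$. With $|\cdot|$ the Hamming weight, \eqref{eq:gibbs} reads
\[
V^*(w|a)=V^*(a|a)\,\zeta^{|a\oplus w|}\,t^{\one\{a\ne w\}}.
\]
Since $\eps\le0.003$, we have $8.76\le\omega\le9$ and $0.415\le\zeta\le0.42$, so $2\zeta+\zeta^2\ge1$. The error constraint gives $t(2\zeta+\zeta^2)\le\eps/(1-\eps)$, whence $\sqrt t\le0.055$. In particular $\mu>0$ and $\PP(N\ne0)=\eps$. By \eqref{eq:pd}, $\Phi(\lambda)$ is the minimum in the statement, and $H^*(\eps)\le\Phi(\lambda)$.

It remains to check the hypothesis of Lemma~\ref{lem:cert}. As $Q=A$, we have $\Lambda_i=\frac\mu2(\one\{a\ne w\}+\one\{a\ne z\})$ at $q=a$. Keeping only the term $A=w$ gives
\[
\sigma_i(s'|s,w)\rho_i(w|s)\ge\PP(A=w|S_i=s)\,V^*(w|w)\,g_1(s'|w).
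\]
Thus the value of $B_i$ at $q=a$ is at most
\[
\zeta^{|a\oplus z|}\;t^{(\one\{a\ne w\}+\one\{a\ne z\})/2}\cdot\frac{\rho_i(w|s)g_i(s|a)}{\rho_i(z|s)g_i(s|w)}\cdot\frac{g_1(s'|a)}{g_1(s'|w)}.
\]
Distinguishing $s=w_i$ from $s\ne w_i$ shows that the first fraction is at most $9$, and at most $9/\omega$ when $a=z$. The second is at most $9$, and equals $1$ when $a=w$. For $w\ne z$, summing over $a=w$, $a=z$ and the two other profiles,
\[
\sum_qB_i\le(9\zeta+81/\omega)\sqrt t+162\,\zeta t<0.93 .
\]
By Lemma~\ref{lem:cert}, every public channel that allows reconstruction has $\mc C_0\ge\Phi(\lambda)$. With Corollary~\ref{cor:price}, $\Pi(\eps)=\Phi(\lambda)/\log4$. \hfill$\blacksquare$

\end{document}
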